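# Sharp error bounds and convergence balls for a parametric family of three-step iterative methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the local convergence of a family of three-step methods with a real parameter θ in Banach spaces. The only smoothness assumption is that the first Fréchet derivative is Lipschitz, with constant $M$ and center-Lipschitz constant $M_0\le M$. The analysis of Maroju, Magreñán, Sarría and Kumar gives a convergence ball for $2\sqrt2-2<\theta<2$. We obtain one for every $\theta\ne0$, provided the domain contains an explicit ball holding the intermediate points, and it is strictly larger wherever theirs exists. Our one-step error bounds are attained for all $\theta<0$ and, when $M_0=M$, for $1\le\theta\le3/2$. For $M_0=M$ the radius is at least $0.4089\ldots/M$, and no larger constant works for all θ. For $M_0=M$, $1\le\theta<2$, and operators only required to be defined on the ball, we determine the largest possible convergence radius.

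**Keywords** Local convergence · Banach spaces · Optimal radius · Fréchet derivative · Lipschitz condition · Peano kernel

**Mathematics Subject Classification** 65J15 · 65H10 · 47J25

## 1 Introduction

Nonlinear systems, integral equations and boundary value problems can all be written as

$$F(x)=0, \tag{1}$$

where $F:D\subseteq X\to Y$ is Fréchet differentiable, $X$ and $Y$ are Banach spaces, and $D$ is open and convex. A solution β is usually approximated by iteration. A local analysis asks for a ball around β from which the iteration is certain to converge.

For Newton's method the answer is known. Under an affine invariant Lipschitz condition with constant $M$, the best radius is $2/(3M)$ [1], and best radii are also known under more general conditions [2, 3]. Argyros [4] enlarged the ball by using a separate center-Lipschitz constant. Rubbens et al. [5] obtained exact worst-case bounds for several variants of Newton's method in one variable. For multipoint methods, many studies give sufficient radii using only the first derivative; see for instance [6, 7].

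We consider, for real $\theta\neq0$ and $n=0,1,2,\dots$, the method

$$\begin{cases} y_n=x_n-\theta F'(x_n)^{-1}F(x_n),\\ z_n=x_n-\theta^{-2}F'(x_n)^{-1}\big((\theta^2+\theta-1)F(x_n)+F(y_n)\big),\\ x_{n+1}=z_n-F'(x_n)^{-1}F(z_n),\end{cases} \tag{2}$$

and its variant with last step

$$x_{n+1}=z_n-F'(y_n)^{-1}F(z_n). \tag{3}$$

The first two steps are the modification of Chebyshev's method due to Ezquerro and Hernández [8]; see [9] for a local study of a third order family of this kind. The semilocal convergence of (2), which has order four for smooth operators, is studied in [10]. For $\theta=1$, (2) is the classical Newton method with the derivative frozen for three steps.

The closest earlier result is Theorem 1 of Maroju, Magreñán, Sarría and Kumar [11]. It is stated for $2-\sqrt2<\theta<2$. However, its last majorant satisfies $g_3(0)=4|1-\theta|/\theta^2$, so it yields a positive radius only for $2\sqrt2-2<\theta<2$. For $M_0=M$ the radii reported there are $0.2524/M$ at $\theta=1$ and $0.0232/M$ at $\theta=3/2$. We know of no optimality result for (2) with $\theta\ne1$.

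Under the same Lipschitz conditions we prove the following.

* Method (2) has an explicit convergence ball for every $\theta\ne0$, with R-order at least three, provided $D$ contains an explicit ball holding the intermediate points. This ball of starting points strictly contains that of [11].
* The one-step error bounds are attained for $\theta<0$ and all $M_0\le M$, and for $1\le\theta\le3/2$ when $M_0=M$.
* Let $M_0=M$ and suppose, as in [11], that $D$ is only known to contain the ball of starting points. We find the largest possible radius for every $\theta\in[1,2)$. On the rest of the range of [11] it lies between $0.506/M$ and $0.514/M$.

The proof compares two Taylor remainders by the classical Peano kernel technique. It also expands $F'(x_n)^{-1}$ in a Neumann series before taking norms, which reveals cancellations between the three steps. An operator on four-dimensional $\ell^1$ shows that no further cancellation exists for $M_0=M$ and $1\le\theta\le3/2$.

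Section 2 treats method (2) and the optimality of its bounds. Section 3 treats method (3). Numerical comparisons are in Sect. 4 and conclusions in Sect. 5.

## 2 Local convergence of method (2)

We assume that, for constants $0<M_0\le M$ and all $x,y\in D$,

$$F(\beta)=0,\qquad F'(\beta)^{-1}\text{ exists and is bounded}, \tag{4}$$
$$\|F'(\beta)^{-1}(F'(x)-F'(y))\|\le M\|x-y\|, \tag{5}$$
$$\|F'(\beta)^{-1}(F'(x)-F'(\beta))\|\le M_0\|x-\beta\|. \tag{6}$$

These are the conditions used in the proofs of [11]. Condition (5) implies (6) with $M_0=M$.

Put $m=M/M_0\ge1$. Both methods are affine invariant, so in the proofs we replace $F$ by $u\mapsto M_0F'(\beta)^{-1}F(\beta+u/M_0)$. Thus

$$\beta=0,\quad F'(0)=I,\quad \|F'(u)-I\|\le\|u\|,\quad \|F'(u)-F'(v)\|\le m\|u-v\|. \tag{7}$$

### 2.1 The convergence ball

For $0\le r<1$ let

$$\kappa=\frac{|1-\theta|}{1+|\theta|},\qquad \sigma=\frac{\kappa r^2}{2},\qquad \eta=\frac{mr^2}{2(1-r)},\qquad \eta_0=\frac{(3m-1)r^2}{2(m+1)(1-r)},\qquad \zeta=\frac{r\eta+\eta^2/2}{1-r}.$$

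Note that $\eta_0\le\eta$, with equality for $m=1$. We define three functions of $r$. The first is

$$f_1=|1-\theta|r+|\theta|\eta_0 .$$

For $\theta<1$ the other two are

$$f_2=\begin{cases}\eta_0+\dfrac{1}{\theta^2(1-r)}\displaystyle\int_0^{|\theta|(r+\eta_0)}\min\{mt,\,2r+t\}\,dt,&\theta<0,\\[3mm] \dfrac{m\kappa r^2(1-\theta r)}{1-r}+m\zeta,&0<\theta<1,\end{cases}\qquad f_3=\frac{rf_2+f_2^2/2}{1-r}.$$

For $\theta\ge1$, put $\kappa_c=(\theta-1-c)^2/(\theta^2-c\theta-1)$ if $0\le c<\theta-1$, and $\kappa_c=0$ if $c\ge\theta-1$. Put $\delta=1$ if $m=1$ and $1<\theta\le2$, and $\delta=0$ otherwise. Then

$$f_2=mr^2\sum_{k\ge0}\kappa_kr^k+\zeta,\qquad f_3=mr^2\sum_{k\ge1}k\,\kappa_{(k-1)/2}\,r^k+\frac{r\zeta+f_2^2/2-\delta r\sigma^2}{1-r}.$$

Both sums are finite, and $\kappa_0=\kappa$.

The quotients $f_1/r$, $f_2/r^2$ and $f_3/r^3$ are positive and nondecreasing on $(0,1)$. For $\theta<0$ this follows by substituting $t=r\tau$ in the integral. For $\theta>0$ they are power series with nonnegative coefficients. To see this when $\delta=1$, use $f_2=2\sigma+\zeta$ and

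$$\frac{f_2^2/2-r\sigma^2}{1-r}=\sigma^2+\frac{f_2^2/2-\sigma^2}{1-r}. \tag{8}$$

For $\theta=1$, $f_3/r^4$ is also nondecreasing. In all cases $f_3/r$ increases strictly from $0$ to $\infty$. Let $\rho=\rho(\theta,m)$ be the unique root of $f_3(r)=r$ in $(0,1)$.

To analyze one iteration under (7), fix $x\in D$ with $\|x\|=r<1$. Denote by $y,z,w$ the three points that (2) produces from $x$, and write

$$A=F'(x),\qquad P=I-A,\qquad N=x-A^{-1}F(x),\qquad \tilde x=(1-\theta)x,$$
$$Q(u)=F(u)-u,\qquad R(d)=F(x+d)-F(x)-Ad,\qquad p=R(-x).$$

Since $\|P\|\le r$, we have $A^{-1}=\sum_{k\ge0}P^k$ and $\|A^{-1}\|\le1/(1-r)$.

**Lemma 1** *Whenever the points at which $F$ is evaluated lie in $D$,*

$$\|Q(u+d)-Q(u)\|\le a\ell+\ell^2/2\quad\text{if }\|u\|\le a,\ \|d\|\le\ell, \tag{9}$$
$$\|R(d)\|\le\int_0^{\|d\|}\min\{mt,2r+t\}\,dt,\qquad \|N\|\le\eta_0, \tag{10}$$
$$AN=p,\qquad y=\tilde x+\theta N,\qquad Az=p-\theta^{-2}R(y-x),\qquad Aw=-Pz-Q(z). \tag{11}$$

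*Proof* Integrating $\|Q'(v)\|\le\|v\|$ along the segment from $u$ to $u+d$ gives (9). The identities (11) follow from (2), $F(0)=0$ and $F(y)=(1-\theta)F(x)+R(y-x)$.

By (7), $\|F'(u)-A\|\le\min\{m\|u-x\|,\,r+\|u\|\}$. Integrating from $x$ to $x+d$ gives the first bound in (10). Integrating from $x$ to $0$ gives

$$\|p\|\le\int_0^r\min\{mt,2r-t\}\,dt=(1-r)\eta_0,$$

and the second bound follows. □

For $\theta>0$ we use Peano kernels on the interval $[0,\max\{1,\theta\}]$. For $\alpha\in\{1,\theta\}$ put $k_\alpha(t)=\alpha^{-2}(\alpha-t)_+$, so that $\int k_\alpha=1/2$. Let $K=k_1-k_\theta$, with positive and negative parts $K_+$ and $K_-$.

If $\tilde x\in D$, the curve $\chi(t)=-F'((1-t)x)x$ is Lipschitz with constant $mr^2$. For continuous real $k$, the Riemann–Stieltjes integral $J(k)=\int k\,d\chi$ therefore exists, is linear in $k$, and satisfies

$$\|J(k)\|\le mr^2\int|k|. \tag{12}$$

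**Lemma 2** *Let $\theta>0$, $\tilde x,y\in D$ and $q=J(K)$. Then $p=J(k_1)$, $\int K_+=\int K_-=\kappa/2$, and*

$$Az=q-T,\qquad T=\theta^{-2}\big(F(\tilde x+\theta N)-F(\tilde x)-\theta AN\big). \tag{13}$$

*If $\theta\ge1$ and $c\ge0$, then $\kappa_c\le\kappa$ and*

$$\Big\|q-\frac c\theta\,p\Big\|\le mr^2\Big(\kappa_c+\frac{c}{2\theta}\Big). \tag{14}$$

*Proof* Integration by parts gives $J(k_\alpha)=\alpha^{-2}R(-\alpha x)$. Hence $p=J(k_1)$, and (13) follows from (11).

We have $\int K=0$. If $\theta<1$, then $K$ is negative exactly on $[0,\theta/(1+\theta))$, where it is affine with $K(0)=1-1/\theta$. Thus $\int K_-=\kappa/2$.

If $\theta\ge1$, consider $G=K-(c/\theta)k_1$. It is nonpositive on $[1,\theta]$, and on $[0,1]$

$$G(t)=\frac{\theta-1-c}{\theta}-\frac{\theta^2-c\theta-1}{\theta^2}\,t .$$

Consequently $\int G_+=\kappa_c/2$. Taking $c=0$ gives $\int K_+=\kappa/2$, and $G\le K$ gives $\kappa_c\le\kappa$. Finally $\int|G|=2\int G_+-\int G=\kappa_c+c/(2\theta)$, so (12) gives (14). □

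**Theorem 1** *Let $F$ satisfy (4)–(6) and let $\theta\ne0$. Write $r_n=M_0\|x_n-\beta\|$. Suppose that $r_0<\rho$ and that $D$ contains the closed ball with center β and radius $\max\{r_0,f_1(r_0),f_2(r_0)\}/M_0$. Then the sequence (2) is well defined and converges to β, and*

$$M_0\|y_n-\beta\|\le f_1(r_n),\qquad M_0\|z_n-\beta\|\le f_2(r_n),\qquad r_{n+1}\le f_3(r_n)\le r_n . \tag{15}$$

*The last inequality is strict unless $r_n=0$. Moreover,*

$$r_n\le\rho\,(r_0/\rho)^{3^n},$$

*where $3^n$ may be replaced by $4^n$ if $\theta=1$. The point β is the only solution of (1) in $D\cap B(\beta,2/M_0)$.*

*Proof* We first prove (15) for $n=0$, with $x=x_0$ and $r=r_0$. By (10) and (11), $\|y\|\le f_1$. Also $\|\tilde x\|\le f_1$, so both points lie in $D$. For the other two steps we distinguish three cases.

*Case $\theta<0$.* Here $\|y-x\|=|\theta|\,\|N-x\|\le|\theta|(r+\eta_0)$, so (10) and (11) give $\|z\|\le f_2$. Thus $z\in D$. The last identity in (11), with $\|Q(z)\|\le\|z\|^2/2$, gives $\|w\|\le f_3$.

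*Case $0<\theta<1$.* Let $C=F'(\tilde x)-A$. Then $\|C\|\le m\theta r$ and $\|P-C\|=\|I-F'(\tilde x)\|\le(1-\theta)r$. By the Lipschitz condition, $T=\theta^{-1}CN+h_0$ with $\|h_0\|\le m\eta^2/2$. So (13) becomes

$$A(z-q)=(P-C)q-\theta^{-1}C(N-\theta q)-h_0 .$$

Since $N=p+PN$,

$$N-\theta q=J\big((1-\theta)k_1+\theta k_\theta\big)+PN,$$

whose norm is at most $mr^2/2+r\eta=\eta$. With $\|q\|\le m\kappa r^2$ we obtain

$$\|z\|\le m\kappa r^2+\frac{m\kappa(1-\theta)r^3+mr\eta+m\eta^2/2}{1-r}=f_2 .$$

The bound $\|w\|\le f_3$ follows as in the first case.

*Case $\theta\ge1$.* Write $T=\theta^{-1}PN+h$, where $h=\theta^{-2}(Q(\tilde x+\theta N)-Q(\tilde x))$. By (9),

$$\|h\|\le H:=(1-1/\theta)r\eta+\eta^2/2 .$$

From (13), $N=A^{-1}p$ and $PA^{-2}=\sum kP^k$ we get

$$z=\sum_{k\ge0}P^k\Big(q-\frac k\theta\,p\Big)-A^{-1}h. \tag{16}$$

Applying (14) term by term gives

$$\|z\|\le mr^2\sum_{k\ge0}\kappa_kr^k+\frac{r\eta/\theta+H}{1-r}=f_2 .$$

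For the third step, (11), (13) and $P^2A^{-3}=\sum\binom k2P^k$ give

$$w=-\sum_{k\ge1}kP^k\Big(q-\frac{k-1}{2\theta}\,p\Big)+W,\qquad W=PA^{-2}h-A^{-1}Q(z).$$

By (14), the series has norm at most

$$mr^2\sum_{k\ge1}k\,\kappa_{(k-1)/2}\,r^k+\frac{r^2\eta}{\theta(1-r)^2}.$$

Hence $\|w\|\le f_3$ will follow from

$$\|W\|\le\frac{rH}{(1-r)^2}+\frac{f_2^2/2-\delta r\sigma^2}{1-r}. \tag{17}$$

For $\delta=0$ this is immediate. Let $\delta=1$, so that $m=1$ and $1<\theta\le2$. Put $v=J(K_+)$, which has norm at most σ. We show that $h$ and $Q(z)$ share the part $Q(v)$, in the sense that

$$\|Q(z)-Q(v)\|\le\frac{f_2^2-\sigma^2}{2},\qquad \|h-Q(v)\|\le H-\frac{\sigma^2}{2}. \tag{18}$$

Subtracting $v$ from (16) replaces the term $q$, which was bounded by $2\sigma$, by $-J(K_-)$, which is bounded by σ. So $\|z-v\|\le f_2-\sigma$, and (9) gives the first inequality in (18).

For the second, put $L=\theta^2/(\theta-1)\ge\theta^2$ and $\gamma=\|\tilde x\|=(\theta-1)r$. Since $k_\theta\ge k_1/\theta$, we have $K_+\le(1-1/\theta)k_1$, that is, $\theta k_1-LK_+\ge0$. Therefore

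$$\|\theta N-Lv\|=\|J(\theta k_1-LK_+)+\theta PN\|\le\frac{\theta r^2}{2}-L\sigma+\theta r\eta=\theta\eta-L\sigma .$$

In particular $\|\tilde x+Lv\|\le\gamma+L\sigma\le f_1$, so all points below lie in $D$. Now

$$\begin{aligned}\theta^2(h-Q(v))={}&\big[Q(\tilde x+\theta N)-Q(\tilde x+Lv)\big]+(L-\theta^2)\int_0^1Q'(\tilde x+tLv)v\,dt\\&+\theta^2\int_0^1\big(Q'(\tilde x+tLv)-Q'(tv)\big)v\,dt .\end{aligned}$$

By (9) and (7), the three terms have norms at most

$$\gamma(\theta\eta-L\sigma)+\frac{\theta^2\eta^2-L^2\sigma^2}{2},\qquad (L-\theta^2)\Big(\gamma+\frac{L\sigma}2\Big)\sigma,\qquad \theta^2\Big(\gamma+\frac{(L-1)\sigma}2\Big)\sigma .$$

These add up to $\theta^2(H-\sigma^2/2)$, which proves (18).

Finally,

$$W=PA^{-2}(h-Q(v))-A^{-1}(Q(z)-Q(v))+\sum_{k\ge0}(k-1)P^kQ(v).$$

We have $\|Q(v)\|\le\sigma^2/2$ and

$$\sum_{k\ge0}|k-1|r^k=\frac{r}{(1-r)^2}+\frac1{1-r}-\frac{2r}{1-r}.$$

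Together with (18), this gives (17).

*Convergence and uniqueness.* In every case $r_1\le f_3(r_0)\le r_0$. Since the $f_i$ are increasing, $x_1$ again satisfies the hypotheses, and (15) follows by induction. The monotonicity of $f_3/r^3$ gives $r_{n+1}/\rho\le(r_n/\rho)^3$, and for $\theta=1$ the exponent can be taken to be 4. This proves the error bound and the convergence.

By (9), $\|F(u)\|\ge\|u\|-\|u\|^2/2>0$ for $u\in D$ with $0<\|u\|<2$. This is the uniqueness statement, which also appears in [11]. □

The definitions and $\kappa_c\le\kappa$ give, for all $\theta\ne0$, the simpler bounds

$$f_2\le\xi:=\frac{m(\kappa r^2+r\eta+\eta^2/2)}{1-r},\qquad f_3\le\frac{r\xi+\xi^2/2}{1-r}. \tag{19}$$

Both are equalities when $m=1$ and $\theta<0$, in which case $\kappa=1$.

**Remark 1** Theorem 1 strictly enlarges the ball of [11] for all $m\ge1$ and $2\sqrt2-2<\theta<2$. In the normalization (7), the majorants of [11] satisfy

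$$rg_1=\eta+|1-\theta|\frac{r(1+r)}{1-r},\qquad g_2\ge\frac{mr(1+\theta^{-2})}{2(1-r)}+\frac{2|1-\theta|}{\theta^2},\qquad g_3\ge2g_2 .$$

Let $r$ be the radius of [11], so that $g_3(r)=1$ and $g_1(r)<1$. Then

$$\frac{mr}{1-r}\le\frac{\theta^2-4|1-\theta|}{\theta^2+1}\le\frac12 .$$

Hence $r\le1/3$ and $\eta\le r/4$. As $\kappa\le1/3$, (19) gives $f_2<r/3$ and $f_3<r/5$. Also $f_1\le\eta_0+|1-\theta|(r+\eta_0)\le rg_1<r$. Thus $\rho>r$, and on the ball of [11] Theorem 1 needs no larger domain.

### 2.2 Optimality

For $m=1$ and $\theta>0$ define

$$\psi(r)=\kappa r^3+\frac{r\zeta+(2\sigma+\zeta)^2/2-r\sigma^2}{1-r}.$$

By the rearrangement (8), ψ is strictly increasing in κ, and $\psi/r$ increases strictly in $r$ from $0$ to $\infty$. Let $\bar\rho$ be the root of $\psi(r)=r$ in $(0,1)$.

If $1\le\theta\le3/2$, then $\kappa_c=0$ for $c\ge1/2$. In that range, therefore, $f_2=2\sigma+\zeta$, $f_3=\psi$ and $\rho=\bar\rho$.

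**Theorem 2** *Let $0<r<1$.*

*(a) If $\theta<0$ and $m\ge1$, there is $F:\mathbb R\to\mathbb R$ satisfying (7) for which $x_0=r$ gives $y_0=f_1(r)$, $z_0=-f_2(r)$ and $x_1=f_3(r)$.*

*(b) If $\theta>0$ and $m=1$, there are an operator $F$ on $(\mathbb R^4,\|\cdot\|_1)$ satisfying (7) and a point $x_0$ of norm $r$ for which $\|y_0\|=f_1(r)$, $\|z_0\|=2\sigma+\zeta$ and $\|x_1\|=\psi(r)$.*

*In particular, the bounds $f_1,f_2,f_3$ are attained simultaneously if $\theta<0$, or if $m=1$ and $1\le\theta\le3/2$.*

*Proof* (a) Let $F(0)=0$ and

$$F'(u)=1+\min\{|u|,\ m|u-r|-r\}.$$

Then $F'$ is $m$-Lipschitz. Since $m|u-r|-r\ge-|u|$, we also have $|F'(u)-1|\le|u|$. So (7) holds.

At $x=r$ we have $A=1-r$, and

$$F'(r-t)-A=\min\{mt,2r-t\}\quad(0\le t\le r),\qquad F'(r+t)-A=\min\{mt,2r+t\}\quad(t\ge0).$$

The first formula gives $N=-\eta_0$, so $y=r+|\theta|(r+\eta_0)=f_1$. The second formula and (11) give $z=-f_2$. For $u\le0$ we have $F'(u)=1+|u|$, so $Q(z)=-f_2^2/2$. By (11), $w=f_3$.

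(b) Write the points of $\mathbb R^4$ as $(a,b)$ with $b=(b_1,b_2,b_3)$, and put $s=b_2+b_3$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Define a linear map $S$ and a map $\Lambda$ by

$$Se_1=e_2,\qquad Se_2=Se_3=e_3,\qquad \Lambda(b)=\tfrac12b_1^2\,e_2+\big(b_1s+\tfrac12s|s|\big)e_3 .$$

Extend $K$ by zero to $\mathbb R$. Let $\Phi:\mathbb R\to\mathbb R^3$ be the second primitive, with $\Phi(0)=\Phi'(0)=0$, of the step function equal to $e_1$ where $K(1-a/r)>0$ and to $e_3$ elsewhere. Set

$$F(a,b)=\big(a,\ b-aSb+\Phi(a)+\Lambda(b)\big).$$

The columns of $F'$ are

$$\big(1,\ \Phi'(a)-Sb\big),\qquad \big(0,\ e_1+(b_1-a)e_2+se_3\big),\qquad \big(0,\ e_j+(b_1+|s|-a)e_3\big)\quad(j=2,3).$$

Each is 1-Lipschitz for the $\ell^1$ norm, and the operator norm is the largest norm of a column. Since $F(0)=0$ and $F'(0)=I$, (7) holds with $m=1$.

Take $x=(r,0)$ and identify $(0,b)$ with $b$. On this subspace $A=I-rS$, $P=rS$ and $Q=\Lambda$. The functional $\lambda(b)=b_1+b_2+b_3$ satisfies $\lambda(Sb)=\lambda(b)$.

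*First step.* Since $\chi'(t)=r^2\Phi''((1-t)r)$ except at finitely many points, Lemma 2 gives

$$q=\sigma(e_1-e_3),\qquad p=p_1e_1+p_3e_3,\qquad p_1+p_3=r^2/2 .$$

Here $p_3\ge0$, and $p_1\ge\sigma$ because $k_1\ge K$. The vector $N=\sum r^kS^kp$ has nonnegative coordinates, with $N_1=p_1$ and $\lambda(N)=\eta$. Hence $y=((1-\theta)r,\theta N)$ has norm $f_1$.

*Second step.* Substitution in (13) gives $T=rSN+\Lambda(N)$, so

$$(I-rS)z=\sigma(e_1-e_3)-rSN-\Lambda(N).$$

The vector $\Lambda(N)$ is nonnegative and $\lambda(\Lambda(N))=\eta^2/2$. Thus $\lambda(z)=-\zeta$. The coordinates $z^{(j)}$ of $z$ satisfy

$$z^{(1)}=\sigma,\qquad z^{(2)}=r(\sigma-p_1)-p_1^2/2\le0,\qquad (1-r)z^{(3)}\le rz^{(2)}\le0 .$$

It follows that $z^{(2)}+z^{(3)}=-(\sigma+\zeta)$ and $\|z\|=2\sigma+\zeta$.

*Third step.* We now have $\Lambda(z)=\tfrac12\sigma^2e_2-\tfrac12(\|z\|^2-\sigma^2)e_3$. The equation $(I-rS)w=-rSz-\Lambda(z)$ gives

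$$w^{(1)}=0,\qquad w^{(2)}=-r\sigma-\frac{\sigma^2}2,\qquad \lambda(w)=\frac{r\zeta+\|z\|^2/2-\sigma^2}{1-r}>0 .$$

Hence $w^{(3)}>0$ and $\|w\|=\lambda(w)-2w^{(2)}=\psi(r)$. □

The point $y_n$ may lie farther from β than $x_n$, so there are two natural notions of best radius. Both refer to all Banach spaces and all operators satisfying (4)–(6) with the given $M_0$ and $M$.

* $\rho_{\rm dec}$ is the supremum of the $t$ such that, whenever $D=X$ and $0<r_0<t$, the point $x_1$ is defined and $r_1<r_0$.
* $\rho_{\rm conv}$ is the supremum of the $t$ such that, whenever $D\supseteq B(\beta,t/M_0)$, method (2) is well defined and converges to β from every point of that ball. This is the setting of [11].

**Corollary 1**

*(i) If $\theta<0$, then $\rho_{\rm dec}=\rho$ for every $m\ge1$. Convergence can fail at $r_0=\rho$, even with $D=X=\mathbb R$.*

*In the remaining statements let $M_0=M$.*

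*(ii) If $\theta>0$, then $\rho\le\rho_{\rm dec}\le\bar\rho$. The three numbers coincide for $1\le\theta\le3/2$.*

*(iii) For every $\theta\ne0$,*
$$0.4089\ldots=\rho(-1,1)\le\rho\le\rho_{\rm dec}\le\rho(1,1)=0.5131\ldots .$$
*The radius $\rho_{\rm dec}$ equals the lower value for all $\theta<0$, and equals the upper value only for $\theta=1$.*

*(iv) If $1\le\theta<2$, then*
$$\rho_{\rm conv}=\min\Big\{\rho,\ \frac{4-2\theta}{4-\theta}\Big\}.$$
*If $2\sqrt2-2\le\theta<1$, then $0.506<\rho_{\rm conv}<0.514$.*

*(v) If $\theta\ne1$, no estimate $r_1\le Cr_0^\nu$ with $\nu>3$ holds uniformly over the class for small $r_0$.*

*Proof* Theorem 1 gives $\rho_{\rm dec}\ge\rho$. In Theorem 2(a) take $r=\rho$. Then $x_1=x_0\ne\beta$, so the sequence is constant, which proves (i). Theorem 2(b) with $r=\bar\rho$ proves (ii).

The lower bound in (iii) follows from (19), its equality case and $\kappa\le1$. For positive $\theta\ne1$ we have $\kappa>0$. Since ψ is strictly increasing in κ, it follows that $\bar\rho<\rho(1,1)$. This proves (iii).

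For (iv), let first $1\le\theta<2$ and denote the stated minimum by $t_*$. The inequality $f_1(r)<r$ is equivalent to $r<(4-2\theta)/(4-\theta)$. For $r\le0.514$ we have $f_2/r\le r/3+\zeta/r<0.88$. Hence for $r_0<t_*$ the ball required in Theorem 1 has radius $r_0/M_0$, and $\rho_{\rm conv}\ge t_*$.

Conversely, $\max\{f_1(t_*),\psi(t_*)\}\ge t_*$. For $\theta\le3/2$ this holds because $\psi=f_3$. For $\theta>3/2$ it holds because $(4-2\theta)/(4-\theta)<2/5<\rho$. So for any $t>t_*$ we can choose $r<\min\{t,1\}$ with $\max\{f_1(r),\psi(r)\}>t$. Restrict the operator of Theorem 2(b) to $D=B(0,t)$. Then $y_0$ or $x_1$ lies outside $D$, and the iteration breaks down. Thus $\rho_{\rm conv}=t_*$.

For $0<\theta<1$ the same restriction gives $\rho_{\rm conv}\le\bar\rho<0.514$. For $r\le\rho$ we have $\eta<r$, so $f_1<r$. Also $f_2(\rho)<\rho$, since otherwise $\rho>2/5$ would give $f_3(\rho)\ge3\rho^2/(2-2\rho)>\rho$. Hence $\rho_{\rm conv}\ge\rho$. On this range $f_3$ decreases in θ, and at $\theta=2\sqrt2-2$ we have $f_3(0.506)<0.503$. This completes (iv).

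Finally, the examples of Theorem 2 with $m=1$ satisfy $r_1\ge\kappa r_0^3$, which proves (v). □

## 3 Local convergence of method (3)

The bounds for $y_n$ and $z_n$ apply unchanged to method (3). On the interval where $f_1(r)<1$, define

$$f_4=\frac{f_1f_2+f_2^2/2}{1-f_1}.$$

The quotient $f_4/r^3$ is nondecreasing, and so is $f_4/r^5$ when $\theta=1$. Since $f_4$ tends to infinity at the right endpoint, the equation $f_4(r)=r$ has a unique positive root $\rho'$ in this interval.

**Theorem 3** *Theorem 1 holds for method (3) with $f_4$ and $\rho'$ in place of $f_3$ and ρ. For $\theta=1$ the exponent $4^n$ may be replaced by $5^n$.*

*Proof* The estimates $\|y\|\le f_1$ and $\|z\|\le f_2$ used only $r<1$ and the domain condition. As $f_1<1$, the operator $F'(y)$ is invertible and $\|F'(y)^{-1}\|\le1/(1-f_1)$. The new iterate is

$$z-F'(y)^{-1}F(z)=F'(y)^{-1}\big((F'(y)-I)z-Q(z)\big),$$

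whose norm is at most $f_4$. The induction in Theorem 1 completes the proof. □

## 4 Numerical examples

We use Examples 4 and 3 of [11], with the constants and radii reported there. All tabulated values are rounded. The domain conditions of Theorems 1 and 3 hold in every tabulated case.

**Example 1** On the unit ball of $\mathbb R^2$ let

$$F(u_1,u_2)=\big(\sin u_1,\ \tfrac13(e^{u_2}+2u_2-1)\big).$$

Here $\beta=0$ and $M_0=M=1$. Table 1 compares the radii. It also lists the upper bound $\bar\rho$, beyond which (4)–(6) cannot guarantee that method (2) reduces the error.

**Table 1** Radii for Example 1

| θ | 0.9 | 1 | 1.3 | 1.5 | 1.7 |
|---|---|---|---|---|---|
| Method (2), [11] | 0.103 | 0.252 | 0.063 | 0.023 | 0.006 |
| Method (2), Theorem 1 | 0.510 | 0.513 | 0.508 | 0.505 | 0.501 |
| Upper bound $\bar\rho$ | 0.511 | 0.513 | 0.508 | 0.505 | 0.502 |
| Method (3), [11] | 0.111 | 0.272 | 0.067 | 0.024 | 0.007 |
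| Method (3), Theorem 3 | 0.550 | 0.556 | 0.509 | 0.478 | 0.448 |

For $\theta=0.5$, $2$ and $3$, where [11] gives no ball, we find $\rho(\theta,1)\approx0.483$, $0.496$ and $0.479$. The corresponding upper bounds are $0.499$, $0.499$ and $0.491$. For $\theta=3$ the full radius requires a domain larger than the unit ball.

**Example 2** On the unit ball of $C[0,1]$ consider the Hammerstein operator

$$F(x)(s)=x(s)-5\int_0^1st\,x(t)^3\,dt .$$

Here $\beta=0$, $M_0=7.5$ and $M=15$. The radii are given in Table 2.

**Table 2** Radii of method (2) for Example 2

| θ | 0.9 | 1 | 1.3 | 1.5 | 1.7 |
|---|---|---|---|---|---|
| [11] | 0.0093 | 0.0219 | 0.0062 | 0.0024 | 0.0007 |
| Theorem 1 | 0.051 | 0.059 | 0.058 | 0.057 | 0.057 |

## 5 Conclusions

With a Lipschitz first derivative, methods (2) and (3) converge locally for every $\theta\ne0$, with R-order at least three. For method (2), the worst-case error of one iteration is now known exactly for $\theta<0$, and for $1\le\theta\le3/2$ when $M_0=M$. For $M_0=M$ and $1\le\theta<2$, the best radius in the setting of [11] is also known. It was observed numerically in [11] that $\theta=1$ maximizes the estimated radius. Corollary 1(iii) proves this for the best radius $\rho_{\rm dec}$ when $M_0=M$.

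Several questions remain open. For $0<\theta<1$ and $\theta>3/2$ we have only two-sided bounds on $\rho_{\rm dec}$. We do not claim optimality for $\theta>0$ with $M_0<M$, or for method (3). For $\theta>0$ our examples show growth of the error or exit from the domain, but not a divergent sequence for an operator defined on the whole space.
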